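# Lossless and Repeatable Keypoints via Probabilistic Reweighting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reweighted attention lets a few weighted keypoints stand in for a dense feature map. For matching, these keypoints must reproduce the averages that the network computes, and they must be found again in a second image. This paper asks whether one detector can do both. We construct a detector that keeps $k\gtrsim D\log^2N$ of $N$ features and preserves any prescribed $D$-dimensional space of averages exactly. When two inputs are at total variation distance $\delta\ge 1/N$, its outputs are at expected distance $O(\sqrt{\delta D/k}+\delta\log^4(2/\delta))$. No assumption is made on the norms or conditioning of the features. For $\delta\ge(\log k)/k$, we prove a lower bound of $\Omega(\sqrt{\delta D/k}+\delta)$, already for one attention layer. Furthermore, a square-root guarantee requires $\Omega(D\log\log(N/D))$ keypoints, although $D$ suffice for losslessness alone.

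## I. Introduction

Feature matching underlies reconstruction and localization from images. Sparse matchers such as SuperGlue [2] work on detected keypoints, while dense matchers such as LoFTR [3] use a whole feature map. Fan and Lang [1] connected the two. They treat detection as sampling from a probability distribution, and show that a matcher run on many samples converges to a matcher reweighted by that distribution.

In this view, a detector is a quadrature rule. Random sampling is a poor one, with error of order $k^{-1/2}$. By Carathéodory's theorem, $D$ suitably weighted keypoints reproduce a $D$-dimensional space of averages with no error at all.

However, a detector must also be repeatable [4]. It sees one image at a time, and a shared feature can be matched only if it is kept in both images. The two requirements interfere. When one keypoint leaves the view, an exact rule must restore $D$ equations, which may disturb all the other keypoints. We therefore ask: **how repeatable can a lossless detector be?**

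The main contributions are as follows:

- We construct a lossless detector whose repeatability loss is $O(\sqrt{\delta D/k}+\delta\log^4(2/\delta))$. To our knowledge, this is the first stability bound for exact positive compression that is uniform over inputs and features.
- We prove a lower bound that matches it up to the logarithmic factor, and determine the optimal loss up to constants away from $\delta\approx D/k$.
- We show that the number of keypoints must grow with $N$, so Carathéodory's count is incompatible with this level of repeatability.

## II. Related Work

### A. Correlated Sampling

Broder [5], Kleinberg and Tardos [6], and Holenstein [7] used a shared seed to sample from nearby distributions. At distance $\delta$, the samples disagree with probability at most $2\delta/(1+\delta)$, which is optimal [8]. Chum et al. [9] applied this idea to visual words. Recent work extended it to samples of fixed size and reached constant stretch [10]–[12]. Survey statisticians proposed methods to coordinate balanced samples [13], [14]. These works give no worst-case overlap bound under $D$ arbitrary exact constraints.

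### B. Quadrature and Attention Coresets

Positive quadrature on random nodes was studied in [15], [16]. Liberty, Andoni and Kleiner [17] obtained attention coresets of nearly optimal size. These results concern a single input. Yoshida and Ito [18] built approximate clustering coresets that are stable under a random deletion. The closest work is that of Bělík, Chan and Narayan [19], who proved total variation stability for a Carathéodory pruning algorithm. Their bound is local, with a radius and a constant that depend on the input. Our bound has an absolute constant and allows perturbations of constant size.

### C. Reweighting Techniques

Our construction borrows several ideas. The damping weights are those of Student-type scatter estimators [20], and are related to leverage reduction by reweighting [21]. Their $\ell_1$ contraction follows the order-preservation principle of Crandall and Tartar [22]. The correction step is a form of calibration [23], and repeated sampling of a residual goes back to Halton [24]. The lower bound is motivated by Kashin's theorem that vectors in random kernels are spread out [25].

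## III. Methodology

We first define losslessness and repeatability and relate them to matching networks. We then construct the detector and state the lower bounds. All proofs are in the Appendix.

### A. Preliminaries

Let $X$ be a finite set of possible features, of any size. An *input* is a probability vector $p$ on $X$ with at most $N$ nonzero entries, where $N\ge3$. It is *uniform* if it is uniform on its support, as in dense matching. We write $p(f)=\sum_ip_if(i)$ and $\mathrm{TV}(p,q)=\frac12\|p-q\|_1$.

Let $V$ be a space of real functions on $X$ that contains the constants and has dimension at most $D$. Choose $\phi_i\in\mathbb R^D$, $i\in X$, whose coordinate functions span $V$, and put $\Phi\mu=\sum_i\mu_i\phi_i$. Products of vectors indexed by $X$ are entrywise. The symbol $\lesssim$ hides absolute constants, and $C_0$ is a sufficiently large absolute constant.

**Definition 1.** A *$k$-point detector* maps an input $p$ and a random seed to a probability vector $w_p$ supported on at most $k$ points of $\operatorname{supp}p$. It is *lossless* if $w_p(f)=p(f)$ for all $f\in V$, all inputs and all seeds.

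**Definition 2.** The *repeatability loss* of a detector is
$$\Lambda(\delta)=\sup_{\mathrm{TV}(p,q)\le\delta}\mathbb E\,\mathrm{TV}(w_p,w_q),$$
where both outputs use the same seed.

Here $1-\mathrm{TV}(w_p,w_q)=\sum_i\min(w_p(i),w_q(i))$ is the keypoint weight that the two images share.

### B. Lossless Detection

The reweighted attention of [1] answers a query $\mathbf Q$ with
$$\frac{\sum_ip_i\,\mathrm{sim}(\mathbf K_i,\mathbf Q)\mathbf V_i}{\sum_ip_i\,\mathrm{sim}(\mathbf K_i,\mathbf Q)}.$$
The reweighted dual-softmax of images $A,B$ is $p_A(i)p_B(j)$ times the *matching density*
$$e^{2S_{ij}}\big/\big(p_A(e^{S_{\cdot j}})\,p_B(e^{S_{i\cdot}})\big),$$
where $S$ is the score matrix. Tokens and matching densities thus depend on the weights only through averages. Let $\mathcal G$ be the set of all scalar functions so averaged, over all layers, heads, queries and input pairs.

**Proposition 1.** *Let $X\subset[-1,1]^{d_0}$. Suppose that the similarity is positive, and that it and the point-wise maps of the network are locally Lipschitz. Applying a lossless detector to both images changes every token and matching density by at most*
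$$C_{\rm net}\sup_{f\in\mathcal G}\ \inf_{f'\in V}\|f-f'\|_\infty .$$
*If these maps are real analytic and $V$ consists of the polynomials of degree at most $\ell$, the change is at most $C_{\rm net}e^{-c_{\rm net}\ell}$. The constants depend only on the network and $d_0$.*

For one linear attention layer with $d$ channels and $H$ heads, a space with $D\le d^2/H+d+1$ gives the exact output for every query.

The direct way to obtain both properties is to take a correlated sample and repair it.

**Proposition 2.** *For $k\ge2D$, there is a lossless $k$-point detector with $\Lambda(\delta)\le2\delta+O(\sqrt{D/k})$. This remains true if $V$ depends on the images.*

The last clause covers all attention layers of a deep linear-attention matcher, whose integrands depend on the image pair. However, the cost of this repair does not decrease as the images become more similar. We next construct a repair that is itself repeatable.

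### C. Damped Residual Sampling

A feature of tiny weight and huge norm can dominate an exact correction. The following lemma defers such features in a stable way.

**Lemma 1.** *Fix $\lambda>0$. To each nonnegative vector $\mu$ on $X$ one can attach $g\in[0,1]^X$ with the following properties. Put $M=\sum_i\mu_ig_i\phi_i\phi_i^\top$ and $K_{ij}=\phi_i^\top M^\dagger\phi_j$, where $M^\dagger$ is the pseudoinverse. Primes refer to a second vector $\mu'$, with $\nu=\min(\mu,\mu')$ and $\Delta=\|\mu-\mu'\|_1$.*

*(a) If $g_i>0$, then $\phi_i\in\operatorname{range}M$ and $\lambda g_iK_{ii}=1-g_i$.*

*(b) $\sum_i\mu_i(1-g_i)\le\lambda D$.*

*(c) If $\mu\le\mu'$, then $g\le g'$.*

*(d) $\|\mu g-\mu'g'\|_1\le\Delta$ and $\sum_i\nu_i|g_i-g_i'|\le\Delta$.*

**1) Schedule.** The detector runs in rounds $m=0,\dots,L-1$, where $L=\lceil\log N\rceil$. Put $\kappa=D/k$. Let $\zeta\le1/32$ be a small absolute constant and let $t\in(0,1]$, with default value $t=1$. Starting from $\eta_0=1$, define
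$$\theta_m=\begin{cases}\zeta\max(t\eta_m,\sqrt\kappa)^{1/5},&\eta_m>\kappa^2,\\ \zeta,&\text{otherwise},\end{cases}\qquad \eta_{m+1}=2\theta_m\eta_m,$$
$$n_m=2^{-m-3}k+144D\theta_m^{-3}\log N,\qquad \lambda_m=\frac{\theta_m\eta_m}{D},\qquad h_m=\frac{\eta_m}{n_m}.$$
The seed consists of independent unit-rate Poisson processes $\Pi_{m,i}$ on $(0,\infty)$, for $m<L$ and $i\in X$.

**2) One round.** The measure still to be represented is $\mu(1+e)$, where $\mu$ is deterministic and $e$ is random. Initially $\mu=p$ and $e=0$. Omitting the index $m$, take $g$ and $K$ from Lemma 1 and set
$$T_{ij}=g_ig_jK_{ij},\qquad y=1-\theta+\operatorname{clip}(e),\qquad \hat\mu_i=h\,\Pi_i\big((0,\mu_i/h]\big),$$
where clip truncates to $[-\frac12,\frac12]$. Then $0\le y\le\frac32$. The round emits the sparse vector $w^m=gy\hat\mu$ and returns its sampling error to the residual:
$$F_i=\sum_jT_{ij}y_j(\mu_j-\hat\mu_j),\qquad r=1-(1-\theta)g,$$
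$$\mu^+=r\mu,\qquad e^+=\frac{(1-g)e+F}{r}.\tag{1}$$

**3) Output.** The run *succeeds* if it samples at most $k-D$ points and $|e_i^m|\le\frac12$ for all $m\le L$ and $i\in\operatorname{supp}p$. On success, output $\sum_mw^m$ plus a Carathéodory reduction of $\mu^L(1+e^L)$. Such a reduction is a nonnegative vector on at most $D$ points of the support, with the same image under $\Phi$. On failure, output a Carathéodory reduction of $p$.

**Theorem 1.** *For every $V$ and every $k\ge C_0D\log^2N$, this is a lossless $k$-point detector. With $t=1$, it satisfies*
$$\Lambda(\delta)\lesssim\sqrt{\delta D/k}+\delta\log^4(2/\delta)\qquad\text{for all }\delta\in[1/N,1].$$
*With $t=\kappa^\alpha$ and $0<\alpha\le\frac12$, it satisfies $\Lambda(\delta)\le C_\alpha\delta$ for all $\delta\ge\max(1/N,\kappa^{1-\alpha})$.*

Taking $V$ to be a space of polynomials gives one detector that knows neither the partner image nor the network. By Proposition 1, its error on every analytic matcher decays as $\exp(-c_{\rm net}(k/\log^2N)^{1/d_0})$, while its loss is $O(\sqrt\delta)$.

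### D. Limits of Repeatability

An attention layer with zero key matrix outputs the mean of its values. The following bounds concern only such a mean, so they apply to a single layer.

**Theorem 2.** *Let $D\ge2$, $n=16k\le N$ and $k\ge C_0D\log^2n$. There are descriptors $v_1,\dots,v_n\in\{\pm1\}^{D-1}$ with the following property. Let $(\log n)/n\le\delta\le1$, and suppose that a $k$-point detector satisfies*
$$\mathbb E\Big\|\sum_i(w_p(i)-p_i)v_i\Big\|^2\le\delta\,\frac{D-1}{k}\tag{2}$$
*for every uniform input $p$. Then $\Lambda(\delta)\gtrsim\delta+\sqrt{\delta D/k}$, even if the loss is measured on uniform inputs only.*

A lossless detector makes the left side of (2) zero, and independent sampling makes it at most $(D-1)/k$. The square-root term is therefore forced as soon as a detector improves on the sampling variance by a factor $\delta$.

**Theorem 3.** *Let $D\ge2$, $B\ge1$, $b=\lceil128B^2\rceil$ and $N\ge bD$. There are a set $X$ of at most $N$ features and a space $V$ with the following property. Every lossless $k$-point detector satisfying $\mathbb E\,\mathrm{TV}(w_p,w_q)\le B\sqrt{\mathrm{TV}(p,q)}$ on uniform inputs has*
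$$k\ge\tfrac12(D-1)\log_2\log_b(N/D).$$

Distinct uniform inputs are at distance at least $1/N$. Hence the factor $\log^2N$ in Theorem 1 cannot be replaced by a constant.

## IV. Analysis

### A. Optimal Repeatability

Table I compares the available guarantees.

**Table I.** Worst-case repeatability loss.

| Detector | Lossless | Loss $\Lambda(\delta)$ |
|---|---|---|
| Independent sampling, as in [1] | no | at least $1-k/N$ |
| Correlated sampling [5]–[7] | no | at most $2\delta$ |
| Carathéodory pruning [19] | yes | local, input-dependent bound |
| Direct repair (Proposition 2) | yes | $O(\delta+\sqrt{D/k})$ |
| Theorem 1 | yes | $O(\delta\log^4(2/\delta)+\sqrt{\delta D/k})$ |
| Lower bound (Theorem 2) | yes | $\Omega(\delta+\sqrt{\delta D/k})$ |

Suppose that $D\ge2$, $C_0D\log^2N\le k\le N/16$ and $\delta\ge(\log k)/k$. By Theorems 1 and 2, the smallest loss of a lossless detector, for the worst $V$, is
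$$\Theta_\alpha\big(\delta+\sqrt{\delta D/k}\big)$$
whenever $\delta\le(D/k)^{1+\alpha}$ or $\delta\ge(D/k)^{1-\alpha}$. Between these ranges, the same formula holds up to $\log^4(2/\delta)$. Thus about $D/\delta$ keypoints make losslessness nearly free, where the bound for direct repair asks for $D/\delta^2$.

### B. Limitations

Two gaps remain. One is the logarithmic factor near $\delta=D/k$. The other is the smallest admissible $k$, which lies between $D\log\log(N/D)$ and $D\log^2N$.

Theorem 1 treats a repeated feature as the same element of $X$ in both images, as with visual words. It does not model changes in descriptors or positions. The rate for deep analytic networks deteriorates with $d_0$. We make no claim about running time or benchmark accuracy.

## V. Conclusion

This paper shows that weighted keypoints can be both lossless and repeatable. Losslessness adds a term $\sqrt{\delta D/k}$ to the repeatability loss, which damped residual sampling attains and no detector can avoid. Repeatability in turn forces the number of keypoints to grow with the size of the feature map.

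## Appendix

### Proof of Proposition 1

Attention outputs are convex combinations of values. Hence, for all weights, the tokens lie in a fixed compact set and the denominators are bounded below.

Let $f$ be an integrand in the original run and $\tilde f$ its counterpart after detection. Losslessness gives
$$|w_p(\tilde f)-p(f)|\le\|\tilde f-f\|_\infty+2\inf_{f'\in V}\|f-f'\|_\infty.$$
The first term is at most a constant times the token error of the preceding layer. Induction proves the first claim.

In the analytic case, regard each token as a function of its input feature. We claim that it extends holomorphically, with a uniform bound, to a complex neighborhood of the cube that does not depend on the weights. Assume this for one layer. By Cauchy's estimate, on a smaller neighborhood its tokens stay uniformly close to their real values. The maps of the next layer are then defined and bounded, and its denominators stay away from zero. This proves the claim.

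The same holds for every $f\in\mathcal G$. Its tensor Chebyshev coefficients therefore decay geometrically in the total degree, and truncation proves the second claim. ∎

### Proof of Proposition 2

Let $\hat p$ be the empirical measure of $k-D$ independent correlated samples, so that $\mathbb E\,\mathrm{TV}(\hat p,\hat q)\le2\delta$. Maximize $\|z\|_1$ subject to $0\le z\le\hat p$ and $\Phi(z+z')=\Phi p$, where $z'\ge0$ is supported in $\operatorname{supp}p$. Linear programming duality gives
$$1-\max\|z\|_1=\max_{\substack{f\in V\\ f\ge0\text{ on }\operatorname{supp}p}}\big[\hat p(\min(f,1))-p(f)\big]\le\sup_{f\in V}(\hat p-p)\{f>0\}.$$
The inequality follows from $p(f)\ge p(\min(f,1))$ by integrating over level sets.

The sets $\{f>0\}$ have VC dimension at most $D$, so the expected supremum is $O(\sqrt{D/k})$ [26, Ch. 8]. Output $z$ plus a Carathéodory reduction of $z'$. Its distance from $\hat p$ is at most $1-\|z\|_1$. ∎

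### Proof of Lemma 1

For $\varrho>0$, let $M_\varrho=\varrho I+\sum_i\mu_ig_i\phi_i\phi_i^\top$. The map
$$g\longmapsto\big((1+\lambda\phi_i^\top M_\varrho^{-1}\phi_i)^{-1}\big)_{i\in X}$$
is continuous and nondecreasing in $g$, $\mu$ and $\varrho$. Its iterates from $g\equiv1$ decrease to a fixed point $g^\varrho$, which is nondecreasing in $\mu$ and $\varrho$. At this fixed point,
$$\sum_i\mu_i(1-g_i^\varrho)=\lambda\sum_i\mu_ig_i^\varrho\phi_i^\top M_\varrho^{-1}\phi_i=\lambda\big(D-\varrho\operatorname{tr}M_\varrho^{-1}\big).\tag{3}$$
The right side is at most $\lambda D$ and is nondecreasing in $\mu$. Define $g=\lim_{\varrho\downarrow0}g^\varrho$. Properties (b) and (c) follow.

As $\varrho\downarrow0$, the matrices $M_\varrho$ decrease to $M$. Hence
$$\phi_i^\top M_\varrho^{-1}\phi_i=\sup_z(2z^\top\phi_i-z^\top M_\varrho z)$$
increases to $K_{ii}$ if $\phi_i\in\operatorname{range}M$, and to infinity otherwise. This proves (a).

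If $\mu\le\mu'$, then $0\le\mu(g'-g)\le\mu'g'-\mu g$. The last vector has sum at most $\Delta$, by the monotonicity of (3). In general, compare both vectors with $\nu$ and use $\|\mu-\nu\|_1+\|\mu'-\nu\|_1=\Delta$. This proves (d). ∎

### Proof of Theorem 1

Write $c=\mu g$ and $K_j=(K_{ij})_i$, and let $a_j=(\sqrt{\mu_i}\,T_{ij})_i$. We have $\sum_ic_iK_{ij}^2=K_{jj}$, $K_{ij}^2\le K_{ii}K_{jj}$ and $g_jK_{jj}\le1/\lambda$. Therefore
$$|T_{ij}|\le1/\lambda,\qquad\|a_j\|^2\le g_j/\lambda.\tag{4}$$

**Lemma 2.** *In the notation of Lemma 1, $\sum_j\nu_j\|a_j-a_j'\|^2\le28\Delta/\lambda$.*

*Proof.* First let $\mu\le\mu'$, so that $c\le c'$. If $g_j>0$, property (a) gives $\sum_ic_iK_{ij}K'_{ij}=K'_{jj}$. Expanding the squares yields
$$\sum_ic_i(K_{ij}-K'_{ij})^2+\sum_i(c_i'-c_i)(K'_{ij})^2=K_{jj}-K'_{jj}.$$
Thus $\|\sqrt cK_j-\sqrt{c'}K_j'\|^2\le2(K_{jj}-K'_{jj})$. Property (a) also gives $g_j^2(K_{jj}-K'_{jj})\le(g_j'-g_j)/\lambda$. For $b_j=g_j\sqrt cK_j$, it follows that
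$$\|b_j-b_j'\|^2\le2g_j^2\|\sqrt cK_j-\sqrt{c'}K'_j\|^2+2(g_j'-g_j)^2K'_{jj}\le\frac{6(g_j'-g_j)}\lambda.$$
This also holds when $g_j=0$.

Next,
$$a_j-a_j'=\sqrt{g'}(b_j-b_j')+(\sqrt g-\sqrt{g'})b_j,\qquad \sum_j\mu_jb_j(i)^2\le c_iK_{ii}\le\frac{\mu_i}\lambda.$$
Since $(\sqrt{g'}-\sqrt g)^2\le g'-g$, property (d) gives $\sum_j\mu_j\|a_j-a_j'\|^2\le14\Delta/\lambda$. In general, compare both vectors with $\nu$, at the cost of a factor 2. ∎

**Step 1: Mass and losslessness.** By (b), $\|\mu^+\|_1\le\theta\|\mu\|_1+\lambda D$. Hence
$$\|\mu^m\|_1\le\eta_m\le(2\zeta)^m\le16^{-m}.$$

If $g_j>0$, then $\sum_ic_iK_{ij}\phi_i=MM^\dagger\phi_j=\phi_j$. Therefore $\Phi(\mu F)=\Phi(gy(\mu-\hat\mu))$. When no clipping occurs on $\operatorname{supp}p$, equation (1) gives $\mu^+(1+e^+)=\mu(1+e-gy+F)$, and so
$$\Phi\big(\mu^+(1+e^+)+w^m\big)=\Phi\big(\mu(1+e)\big).$$
A successful output is thus nonnegative and has image $\Phi p$. The same is true after a failure. In both cases it has at most $k$ points, and it has mass one because $V$ contains the constants.

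**Step 2: Failure probability.** At most $1+\log(1/\kappa)$ rounds have $\eta_m>\kappa^2$, and each of them has $\theta_m^{-3}\le\zeta^{-3}\kappa^{-3/10}$. Also $L\lesssim\kappa^{-1/2}$. Hence $\sum_m\theta_m^{-3}\lesssim\zeta^{-3}\kappa^{-1/2}$.

Since $\sqrt\kappa\log N\le C_0^{-1/2}$, choosing $C_0$ after $\zeta$ gives $\sum_mn_m\le k/2$. The number of sampled points is Poisson with mean at most $k/2$. It exceeds $k-D$ with probability $e^{-\Omega(k)}\le1/N$.

To control $e$, put
$$s=\frac h\lambda=\frac{D}{\theta n},\qquad\sigma_m=\max_{l\le m}\frac{s_l}{\theta_l^2}\le\frac1{144\log N},\qquad\gamma=\frac{1-g}{r}.$$
Then $r\ge\theta$, $0\le\gamma\le1$, $1-\gamma=\theta g/r$ and $e^+=\gamma e+F/r$.

Given the earlier rounds, $F_i$ is a linear combination of independent centered Poisson variables. By (4) and the symmetry of $T$, its coefficients have size at most $3s/2$ and its variance is at most $3sg_i$. Thus $F_i/r_i$ has coefficients of size at most $\sigma_m$ and variance at most $3(1-\gamma_i)\sigma_m$.

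Fix $i$ and unroll the recursion:
$$e_i^{m+1}=\sum_{l\le m}\pi_l\frac{F_i^l}{r_i^l},\qquad\pi_l=\prod_{l<l'\le m}\gamma_i^{l'}.$$
The $\pi_l$ are deterministic, and telescoping gives $\sum_l\pi_l^2(1-\gamma_i^l)\le\sum_l\pi_l(1-\gamma_i^l)\le1$. Hence
$$\mathbb E(e_i^{m+1})^2\le3\sigma_m.\tag{5}$$

Successive conditioning, with $\exp(u)-1-u\le u^2$ for $|u|\le1$, also gives $\mathbb E\exp(\xi e_i^{m+1})\le\exp(3\xi^2\sigma_m)$ for $|\xi|\le1/\sigma_m$. Taking $\xi=\pm1/(12\sigma_m)$ yields
$$\mathbb P(|e_i^{m+1}|>\tfrac12)\le2\exp(-1/(48\sigma_m))\le2N^{-3}.$$
A union bound shows that the run fails with probability $O(1/N)$.

**Step 3: Stability of one round.** Run the detector with the same seed on two inputs at distance at most $\delta$. Define
$$\Delta_m=\|\mu^m-\mu'^m\|_1,\qquad Q_m=\mathbb E\sum_i\nu_i^m(e_i^m-e_i'^m)^2.$$
By (d), $\Delta_{m+1}\le2\Delta_m$. Therefore
$$\Delta_m\le2\min(2^m\delta,\eta_m).\tag{6}$$

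Split each Poisson count into its common part, of mean $\nu_j/h$, and its remainder. These parts are independent. Using (4) and Lemma 2,
$$\mathbb E\|\sqrt\mu F-\sqrt{\mu'}F'\|^2\le h\,\mathbb E\sum_j\nu_j\|y_ja_j-y_j'a_j'\|^2+\tfrac94s\Delta_m\lesssim s(\Delta_m+Q_m).$$
Since $\mathbb EF_i^2\le3s$ and $(\sqrt\mu-\sqrt\nu)^2\le\mu-\nu$, and likewise for the second input,
$$\mathbb E\sum_i\nu_i(F_i-F_i')^2\lesssim s(\Delta_m+Q_m).\tag{7}$$

Now write
$$e^+-e'^+=\gamma(e-e')+(\gamma-\gamma')e'+\frac{F-F'}r+\Big(\frac1r-\frac1{r'}\Big)F'.$$
As functions of $g$, the quantities $\gamma\in[0,1]$ and $1/r\in[1,1/\theta]$ have Lipschitz constants at most $1/\theta$ and $1/\theta^2$. Hence
$$(\gamma-\gamma')^2\le\frac{|g-g'|}\theta,\qquad\Big(\frac1r-\frac1{r'}\Big)^2\le\frac{|g-g'|}{\theta^3}.$$
Combine these bounds with (d), (5), (7), $\nu^+\le\nu$ and $s/\theta^2\le\sigma_m\le1$. We obtain
$$Q_{m+1}\le C_1(Q_m+\Delta_m\sigma_m/\theta_m),\tag{8}$$
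where $C_1$ does not depend on $\zeta$. The same splitting of the counts, with (d) and Cauchy–Schwarz, gives
$$\mathbb E\|w^m-w'^m\|_1\le\tfrac32\Delta_m+\mathbb E\sum_i\nu_i|g_iy_i-g_i'y_i'|\lesssim\Delta_m+\sqrt{\eta_mQ_m}.\tag{9}$$

**Step 4: Summation.** For $l\le m$, we have $\theta_l\ge\zeta(t\eta_m)^{1/5}$ and $n_l\ge2^{-m-3}k$. Hence $\sigma_m/\theta_m\le2^{m+3}\kappa\zeta^{-4}(t\eta_m)^{-4/5}$. Since $Q_0=0$, equations (6) and (8) give
$$Q_m\le C_2^m\zeta^{-4}\delta\kappa(t\eta_m)^{-4/5},$$
with $C_2$ independent of $\zeta$. Fix $\zeta$ so that $C_2(2\zeta)^{1/5}\le1/4$. Then $\sum_m\sqrt{\eta_mQ_m}\lesssim t^{-2/5}\sqrt{\delta\kappa}$.

Let $m_*$ be the first index with $\eta_m\le\max(\delta,\kappa^2)$. By (6), $\sum_{m<m_*}\Delta_m\le2^{m_*+1}\delta$. If $\delta\ge\kappa^2$, the remaining terms sum to $O(\delta)$. Otherwise $\eta_m\le\kappa4^{-m}$ for $m\ge m_*$, and they sum to at most $2\sum_{m\ge m_*}\sqrt{2^m\delta\eta_m}\lesssim\sqrt{\delta\kappa}$.

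Failures and the final residuals contribute $O(1/N)=O(\delta)$. With (9), this yields
$$\Lambda(\delta)\lesssim t^{-2/5}\sqrt{\delta\kappa}+2^{m_*}\delta.$$

Let $t=1$. We have $\eta_1\le1/16$, and $\eta_{m+1}\le\eta_m^{6/5}$ while $\eta_m\ge\sqrt\kappa$. After that, each round multiplies $\eta_m$ by at most $\kappa^{1/10}$ until it reaches $\kappa^2$, which takes at most 15 rounds. Thus $m_*\le\log_{6/5}\log(2/\delta)+O(1)$ and $2^{m_*}\lesssim\log^4(2/\delta)$.

Let $t=\kappa^\alpha$. Each round before $m_*$ multiplies $\eta_m$ by at most $\kappa^{\alpha/5}$, so $m_*\le10/\alpha+1$. For $\delta\ge\kappa^{1-\alpha}$, we also have $t^{-2/5}\sqrt{\delta\kappa}\le\delta$. ∎

### Proof of Theorem 2

We first show that a function that is stable under noise correlates weakly with slowly varying waves.

**Lemma 3.** *Let $x$ be a uniform sign vector, and let $x'$ flip each coordinate independently with probability $\varepsilon\in(0,\frac12]$. If $\|\beta\|_\infty\le\varepsilon/2$ and $\|\beta\|_2^2\le\varepsilon$, then every real function $f$ satisfies*
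$$|\mathbb Ef(x)\sin\langle\beta,x\rangle|\lesssim\mathbb E|f(x)-f(x')|.$$

*Proof.* Put $z(\vartheta)=1-\varepsilon+\varepsilon e^{\mathrm i\vartheta}$. For $0\le\vartheta\le1$, we have $\arg z\ge\varepsilon\sin\vartheta\ge\varepsilon\vartheta/2$ and $|z|^2\ge1-\varepsilon\vartheta^2\ge e^{-2\varepsilon\vartheta^2}$. By continuity, choose $|\vartheta_i|\le2|\beta_i|/\varepsilon$ with $\arg z(\vartheta_i)=\beta_i$. Then $R=\prod_i|z(\vartheta_i)|\ge e^{-4}$.

The function $\psi=\sin\big(\sum_i\vartheta_i(x_i-x_i')/2\big)$ is antisymmetric in the exchangeable pair $(x,x')$. Moreover, $\mathbb E[\psi\mid x]=\operatorname{Im}\prod_iz(\vartheta_ix_i)=R\sin\langle\beta,x\rangle$. Therefore
$$R\,\mathbb Ef(x)\sin\langle\beta,x\rangle=\tfrac12\mathbb E\big[(f(x)-f(x'))\psi\big],$$
and $|\psi|\le1$ finishes the proof. ∎

**Step 1: Descriptors and reductions.** Put $X=\{1,\dots,n\}$, $d=D-1$, $\ell=\log n$ and $G_{ij}=\langle v_i,v_j\rangle$. Choose descriptors with
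$$|G_{ij}|\lesssim\sqrt{d\ell}\quad(i\ne j),\qquad\sum_{i\ne j}G_{ij}^2\le2dn\quad\text{for all }j.$$
Independent random signs satisfy both conditions with positive probability. The first follows from Hoeffding's inequality. The second follows from Bernstein's inequality, since, given $v_j$, the variables $G_{ij}^2/d$ are independent and uniformly subexponential with mean one.

For $A\subset X$, let $p_A$ be uniform on $A$, let $w_A$ be its output, and put $u_A=w_A-p_A$. Set these vectors to zero for empty $A$. Let $\omega$ be the loss at $\delta$ on uniform inputs.

Deleting $\lfloor\delta n\rfloor$ random features removes, in expectation, a fraction $\lfloor\delta n\rfloor/n$ of $w_X$. Hence $\omega\ge\delta/2$. We may assume $\omega\le D/k$, since otherwise $\omega^2\ge\delta D/(2k)$.

Two sets of size at least $n/2$ can be joined through their union, changing at most $\lfloor\delta n/2\rfloor$ elements at a time. Each step has distance at most $\delta$. For such sets, averaging over the seed gives
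$$\mathbb E\|w_A-w_{A'}\|_1+\mathbb E\|u_A-u_{A'}\|_1\lesssim\Big(1+\frac{|A\triangle A'|}{\delta n}\Big)\omega.\tag{10}$$

**Step 2: Random deletions.** Put $\varepsilon=\ell^{-2}$ and $\rho=\delta/\varepsilon$. Both $\rho$ and $\omega/\varepsilon$ are at most $2/C_0$. Let $U$ contain each feature independently with probability $\rho$. Call $U$ *good* if
$$|U|\le2\rho n\qquad\text{and}\qquad\sum_{i\in U\setminus\{j\}}G_{ij}^2\le4\rho dn\quad\text{for all }j.$$
Since $\rho n\ge\ell^3$, Chernoff's bound shows that $U$ is bad with probability at most $(n+1)e^{-\Omega(\ell^2)}\le\rho/100$. Write $\mathbb E_*$ for expectation with the indicator of the good event inserted.

Draw a uniform $x\in\{\pm1\}^U$ and put
$$A=X\setminus\{i\in U:x_i=-1\},\qquad S=\operatorname{supp}w_X,\qquad I=S\cap U.$$
The pair $(U,x)$ is independent of the seed. By (10), $\mathbb E_*\|w_A-w_X\|_1\lesssim\omega/\varepsilon$, so $\mathbb Ew_A(S)\ge0.9$.

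Given the seed and $A$, each element of $A$ lies in $U$ with probability at least $\rho/2$. Hence $\mathbb E_*w_A(I)\ge0.45\rho-0.01\rho$. Also $\mathbb E_*p_A(I)\le2\rho k/n=\rho/8$. Thus
$$\mathbb E_*u_A(I)\ge\rho/4.\tag{11}$$

**Step 3: Compensation by the other weights.** Define
$$Z=\mathbb E_*\Big\langle\sum_ju_A(j)v_j,\ \sum_{i\in I}x_iv_i\Big\rangle.$$
By (2) and Cauchy–Schwarz, $|Z|\le\sqrt{\delta d/k}\sqrt{d\rho k}=d\rho/\ell\le d\rho/8$.

The terms with $i=j$ contribute $d\,\mathbb E_*u_A(I)$, because $u_A(i)=0$ when $x_i=-1$. By (11), the other terms contribute at least $d\rho/8$ in absolute value. In those terms we may replace $u_A$ by $f(x)=u_A-u_X$, since $u_X$ and $I$ do not depend on $x$.

Put $\beta^j_i=\tau G_{ij}\mathbf 1[i\in I\setminus\{j\}]$, where $\tau=c_1\varepsilon/\sqrt{\delta nd}$ and $c_1$ is a small absolute constant. Then
$$\Big|\mathbb E_*\sum_jf_j(x)\langle\beta^j,x\rangle\Big|\ge\frac{\tau d\rho}8=\frac{c_1}8\sqrt{\frac{\delta d}n}.\tag{12}$$

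For good $U$, each $\beta^j$ satisfies the conditions of Lemma 3, because $\delta n\ge\ell$. For all real $s$, we have $s=\frac13(8\sin(s/2)-\sin s)+O(|s|^5)$. Apply Lemma 3 to $\beta^j$ and $\beta^j/2$, conditionally on the seed and $U$. The left side of (12) is then at most a constant times
$$\mathbb E_*\|f(x)-f(x')\|_1+\mathbb E_*\Big[\|f(x)\|_1\max_j|\langle\beta^j,x\rangle|^5\Big].$$

The first term is $O(\omega)$ by (10), since at most $2\delta n$ signs flip in expectation. For the second, Hoeffding's inequality bounds $\max_j|\langle\beta^j,x\rangle|$ by $\sqrt{12\varepsilon\ell}$, except with probability $2n^{-5}$. This maximum is always at most $\sqrt n$, and $\|f\|_1\le4$. By (10), the second term is therefore
$$O\big((\varepsilon\ell)^{5/2}\omega/\varepsilon+n^{-5/2}\big)=O(\omega).$$
Comparing with (12) gives $\omega\gtrsim\sqrt{\delta D/k}$. ∎

### Proof of Theorem 3

Put $d=D-1$, $J=\lfloor\log_2\log_b(N/D)\rfloor$, $\eta_j=b^{1-2^j}$ and $R=4d/\eta_J$. For $1\le r\le d$ and $0\le j\le J$, create a group $(r,j)$ of $b^{2^J-2^j}$ features. Their common descriptor is $R^j$ times the $r$-th unit vector. There are at most $db^{2^J}\le N$ features. Let $V$ be spanned by the constants and the descriptor coordinates.

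Let $p^j$ be uniform on the groups of levels $0,\dots,j$, and let $w^j$ be its output. Under $p^j$, group $(r,j)$ has mass at least $\eta_j/(2d)$. The lower levels contribute between $0$ and $R^{j-1}$ to the mean of coordinate $r$, under both $p^j$ and $w^j$. Losslessness therefore forces $w^j$ to give this group mass at least
$$\frac{\eta_j}{2d}-\frac1R\ge\frac{\eta_j}{4d}.$$

On the other hand, $\mathrm{TV}(p^j,p^J)\le2\eta_{j+1}=2\eta_j^2/b$, so $\mathbb E\,\mathrm{TV}(w^j,w^J)\le\eta_j/8$. Each level-$j$ group that $w^J$ misses contributes at least $\eta_j/(4d)$ to this distance. Hence $w^J$ meets at least $d/2$ groups of each level in expectation, and $k\ge d(J+1)/2$. ∎
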